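# About uniform regularity of large collections of sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the uniform regularity constant $\hat\eta$ of a collection of super-regular sets in a Hilbert space bounds the convergence rate of cyclic projections regardless of the number of sets. The worst rate per cycle is $1-\Theta(\hat\eta^4)$, and the best constant under-relaxation improves it to $1-\Theta(\hat\eta^3)$. For semialgebraic sets, which need not be super-regular, linear convergence holds whenever $\hat\eta$ exceeds an absolute constant.

## 1 Introduction

The speed of a projection method depends on the mutual position of the sets near their intersection. For a pair of sets, one regularity constant is enough to bound it. For a collection of $m$ sets, the standard estimates also involve $m$, and they deteriorate as $m$ grows.

Most of these estimates rest on *linear regularity*. If this property holds with constant $\zeta$, a cycle of projections reduces the error by a fraction of order $\zeta^2/m$. See [3, 6] for convex sets and Dao and Phan [5, Corollary 5.10] for super-regular ones. A more general nonconvex framework is developed in [14], and finer bounds for subspaces and linear systems can be found in [2, 16, 18]. Under linear regularity alone, the factor $1/m$ cannot be removed. The classical case in which $m$ plays no role is that of convex sets with a common interior point, where an inscribed ball controls the length of the trajectory [15]. This case excludes equality constraints.

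The stronger property of *uniform regularity*, or transversality [8, 9], is measured by a constant $\hat\eta\in[0,1]$. It gives local linear convergence of alternating projections for two closed sets in a Euclidean space [7, 13]. For $m$ sets, Kruger and Thao [10] introduced the constant $\hat c=1-2\hat\eta^2$ and obtained any rate per cycle above $(m-1)\hat c$. They assumed that $\hat c<1/(m-1)$, that one set is super-regular, and that the step lengths satisfy an additional restriction.

This note asks whether the number of sets matters at all once $\hat\eta$ is known. For super-regular sets, it matters only up to the value $\hat\eta^{-2}$. We prove that the worst rate per cycle $\rho$ of cyclic projections with relaxation parameter $\lambda\in(0,1]$ satisfies
$$
1-\rho\ \asymp\ \frac{\lambda\hat\eta^2}{1+\lambda^2\min\{m,\hat\eta^{-2}\}},
$$
with absolute constants in both directions. To our knowledge, no bound in terms of $\hat\eta$ alone was available even for general convex sets. For semialgebraic sets, we prove local linear convergence when $\hat c<\sqrt2-1$, for every $m$, without super-regularity or any restriction on the steps.

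Both results come from one inequality for sums of normals. Its proof uses the random selection argument of Cassels [4] and Maurey [17], which also underlies the dimension-free colourful Carathéodory theorem [1]. The slowly converging examples adapt a matrix studied by Sun and Ye [18].

Section 2 collects the regularity constants that we need. Section 3 proves the inequality for normals and describes the structure of large uniformly regular collections. Section 4 contains the convergence estimate and the proof of its sharpness. Section 5 deals with sets that are not super-regular.

Unless stated otherwise, $X$ is a real Hilbert space. We write $B_\delta(x)$ for the closed ball, $d(x,\Omega)$ for the distance to a set $\Omega$, and $P_\Omega(x)$ for the possibly empty set of nearest points. The standard basis vectors are $e_1,e_2,\ldots$, and $\mathrm i$ is the imaginary unit.

## 2 Regularity constants of a collection of sets

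Let $\boldsymbol\Omega=\{\Omega_1,\ldots,\Omega_m\}$, $m\ge2$, be a collection of closed subsets of $X$. Set
$$
S:=\bigcap_{i=1}^m\Omega_i,\qquad f(x):=\max_{1\le i\le m}d(x,\Omega_i),
$$
and fix $\bar x\in S$.

The Fréchet normal cone $N_\Omega(p)$ at $p\in\Omega$ consists of all $u$ such that $\langle u,z-p\rangle\le o(\|z-p\|)$ as $z\to p$ in $\Omega$. It contains $x-p$ whenever $p\in P_\Omega(x)$. Following [10], put
$$
\widehat N_\Omega(\bar x,\delta):=\bigcup_{p\in\Omega\cap B_\delta(\bar x)}N_\Omega(p).
$$
This cone need not be convex.

**Definition 1.** The constant $\hat\eta=\hat\eta[\boldsymbol\Omega](\bar x)$ is the supremum of all $\eta\in[0,1]$ such that, for some $\delta>0$,
$$
\Big\|\sum_{i=1}^m u_i\Big\|\ge\eta\sum_{i=1}^m\|u_i\|\quad\text{for all }u_i\in\widehat N_{\Omega_i}(\bar x,\delta). \tag{1}
$$
The constant $\hat\zeta=\hat\zeta[\boldsymbol\Omega](\bar x)$ is the supremum of all $\zeta\in[0,1]$ such that, for some $\delta>0$,
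$$
\zeta\, d(x,S)\le f(x)\quad\text{for all }x\in B_\delta(\bar x). \tag{2}
$$
The collection is *uniformly regular* at $\bar x$ if $\hat\eta>0$, and *linearly regular* at $\bar x$ if $\hat\zeta>0$. We also set $\hat c:=1-2\hat\eta^2$.

By [10, Proposition 2 and Theorem 1(ii)], which go back to [8, 9], $\hat\eta$ is the best constant in a version of (2) that is required to hold for all small translations of the sets. Taking zero translations gives the following fact.

**Proposition 1.** $\hat\zeta\ge\hat\eta$.

We use super-regularity in the form given in [13, Proposition 4.4].

**Definition 2.** A closed set $\Omega$ is *super-regular* at $\bar x\in\Omega$ if, for every $\gamma>0$, there is $\delta>0$ such that
$$
\langle u,z-p\rangle\le\gamma\|u\|\,\|z-p\| \tag{3}
$$
for all $p,z\in\Omega\cap B_\delta(\bar x)$ and $u\in N_\Omega(p)$.

Convex sets and smooth manifolds have this property.

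## 3 Large collections in a Hilbert space

Inequality (1) allows one normal from each set. A trajectory of projections involves many normals to the same set, and these may cancel. The next lemma bounds the effect of such cancellation.

**Lemma 1.** *Suppose (1) holds. Let $v_j\in\widehat N_{\Omega_{i(j)}}(\bar x,\delta)$, $j=1,\ldots,k$, where the indices $i(j)$ may repeat, and let $a_i:=\sum_{j:\,i(j)=i}\|v_j\|$. Then*
$$
\eta^2\Big(\sum_{i=1}^m a_i\Big)^2\le\Big\|\sum_{j=1}^k v_j\Big\|^2+\sum_{i=1}^m a_i^2. \tag{4}
$$

*Proof.* Discard the zero vectors and define independent random vectors $U_1,\ldots,U_m$ as follows. If $a_i=0$, then $U_i=0$. Otherwise, for each $j$ with $i(j)=i$, the vector $U_i$ takes the value $a_iv_j/\|v_j\|$ with probability $\|v_j\|/a_i$.

Then $U_i\in\widehat N_{\Omega_i}(\bar x,\delta)$, $\|U_i\|=a_i$, and $\sum_i\mathbb EU_i=\sum_jv_j$. Applying (1) to each outcome and using independence, we get
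$$
\eta^2\Big(\sum_i a_i\Big)^2\le\mathbb E\Big\|\sum_iU_i\Big\|^2=\Big\|\sum_jv_j\Big\|^2+\sum_i\big(a_i^2-\|\mathbb EU_i\|^2\big).\qquad\square
$$

It follows that all but $O(\eta^{-2})$ of the sets satisfy a common condition of Mangasarian–Fromovitz type.

**Theorem 1.** *Suppose (1) holds with $\eta>0$. There are $w\in X$ and $t_1,\ldots,t_m\ge0$ such that $\|w\|^2+\sum_i t_i^2\le1$ and*
$$
\langle u,w\rangle\ge(\eta-t_i)\|u\|\quad\text{for all }u\in\widehat N_{\Omega_i}(\bar x,\delta),\ 1\le i\le m.
$$
*In particular, for all but at most $4\eta^{-2}$ indices $i$, we have $\langle u,w\rangle\ge\eta\|u\|/2$ on $\widehat N_{\Omega_i}(\bar x,\delta)$.*

*Proof.* We may assume that some cone is nontrivial. In $X\times\mathbb R^m$, consider the closed convex hull of all pairs $(u,e_i)$, where $u$ is a unit vector in $\widehat N_{\Omega_i}(\bar x,\delta)$. By (4), every element of this set has norm at least $\eta$. Normalize its element of least norm to obtain a unit vector $(w,t)$. Then $t\ge0$, and $\langle u,w\rangle+t_i\ge\eta$ for each of the pairs. At most $4\eta^{-2}$ of the numbers $t_i$ exceed $\eta/2$. $\square$

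**Remark 1.** If the $i$th cone contains a line, then $t_i\ge\eta$. Hence at most $\eta^{-2}$ of the sets can be manifolds of positive codimension. The coordinate hyperplanes of $\mathbb R^m$ attain this bound.

The total number of sets is not bounded in terms of $\hat\eta$, even when $S$ has empty interior. Take $\Omega_1=e_1^\perp$ and any number of half-spaces through $0$ whose unit outer normals $u$ satisfy $\langle u,e_2\rangle\ge1/2$. For a sum of normals $v=\sum u_i$, we have $\sum_{i\ge2}\|u_i\|\le2\|v\|$ and $\|u_1\|\le3\|v\|$. Thus $\hat\eta\ge1/5$.

Lemma 1 does not extend to arbitrary normed spaces.

**Example 1.** Equip $\mathbb R^m$ with the maximum norm, so that normals are measured in the sum norm. The coordinate hyperplanes satisfy (1) with $\eta=1$. For the $2m$ normals $\pm e_i$, inequality (4) would read $4m^2\le4m$. $\triangle$

## 4 Applications in cyclic projections

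**Definition 3.** A sequence $(x_k)$ is generated by *cyclic projections with parameter* $\lambda\in(0,1]$ if
$$
x_k=x_{k-1}+\lambda(p_k-x_{k-1}),\qquad p_k\in P_{\Omega_{i(k)}}(x_{k-1}),
$$
where $i(nm+1),\ldots,i(nm+m)$ is a permutation of $1,\ldots,m$ for every $n\ge0$.

The usual method has $\lambda=1$ and the same order in all cycles. In infinite dimensions, our statements apply to every such sequence that exists. We write
$$
y_n:=x_{nm},\qquad s_k:=\|x_k-x_{k-1}\|,\qquad L_k:=\sum_{j=1}^ks_j,\qquad E_k:=\sum_{j=1}^ks_j^2.
$$
Expanding the square shows that, for every $z\in X$,
$$
\|x_k-z\|^2=\|x_{k-1}-z\|^2-\frac{2-\lambda}{\lambda}s_k^2+2\langle x_{k-1}-x_k,z-p_k\rangle. \tag{5}
$$

In the next theorem, the rate, the admissible starting points and the admissible degree of nonconvexity are all controlled uniformly in $m$.

**Theorem 2.** *Let $\eta,\zeta,\lambda\in(0,1]$ and $\delta>0$, and set*
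$$
M:=\min\{m,\eta^{-2}\},\qquad K:=\frac{\lambda M+\lambda^{-1}}{\zeta^2}.
$$
*Suppose that (1) and (2) hold, and that each $\Omega_i$ satisfies (3) on $B_\delta(\bar x)$ with $\gamma=\zeta/(72M)$. Then every sequence of cyclic projections with parameter $\lambda$ and $\|x_0-\bar x\|<\delta/7$ converges to a point $\tilde x\in S$, and*
$$
\|x_k-\tilde x\|\le24\cdot2^{-n/(20K)}\,d(x_0,S)\quad\text{for all }n\ge0,\ k\ge nm. \tag{6}
$$

*Proof.* Let $T:=\lfloor20K\rfloor$. Since $1\le\lambda K\le2M/\zeta^2$, we have
$$
18K\le T\le20K,\qquad 18\le\lambda T\le40M/\zeta^2. \tag{7}
$$
The main part of the proof is the following claim.

*Claim. If $d(x_0,S)<D$ and $B_{4D}(x_0)\subset B_\delta(\bar x)$, then $x_0,\ldots,x_{Tm}\in B_{3D}(x_0)$, and $d(y_n,S)<D/2$ for some $n\in\{1,\ldots,T\}$.*

Choose $z\in S$ with $\|x_0-z\|<D$. We first show by induction that
$$
\|x_k-z\|^2+E_k/\lambda<2D^2\qquad(0\le k\le Tm). \tag{8}
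$$
This is clear for $k=0$. Assume that it holds for all indices up to $k$, where $k\le Tm$. For $1\le j\le k+1$, we have $\|p_j-x_{j-1}\|\le\|z-x_{j-1}\|<\sqrt2D$, and hence $\|p_j-z\|<3D$. So $z$ and all these points $p_j$ lie in $B_\delta(\bar x)$.

Apply Lemma 1 to $v_j=x_{j-1}-x_j$, $1\le j\le k$. Each set has been used at most $T$ times, so
$$
\sum_i a_i^2\le TE_k\le2\lambda TD^2.
$$
Moreover, $\|x_0-x_k\|^2\le(1+\sqrt2)^2D^2\le6D^2$. Combining (4) with the elementary bound $L_k^2\le m\sum_i a_i^2$, and then using (7), we obtain
$$
L_k^2\le M(6+2\lambda T)D^2\le\tfrac52M\lambda TD^2\le(10MD/\zeta)^2. \tag{9}
$$
Since $s_{k+1}<2D$, it follows that $L_{k+1}\le12MD/\zeta$. By (3), the last term in (5) at step $j\le k+1$ is at most $6\gamma Ds_j$. Summing (5) gives
$$
\|x_{k+1}-z\|^2+E_{k+1}/\lambda<D^2+6\gamma DL_{k+1}\le2D^2.
$$
Thus (8) and (9) hold for all $k\le Tm$. In particular, these iterates lie in $B_{3D}(x_0)$.

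If step $k$ belongs to the cycle ending at $y_n$, then
$$
d(y_n,\Omega_{i(k)})\le\|y_n-x_{k-1}\|+s_k/\lambda.
$$
Every set occurs in that cycle. Hence (2) gives, for $1\le n\le T$,
$$
\zeta d(y_n,S)\le\big(L_{nm}-L_{(n-1)m}\big)+\lambda^{-1}\big(E_{nm}-E_{(n-1)m}\big)^{1/2}.
$$
We sum over $n$ and use (7)–(9) together with the Cauchy–Schwarz inequality:
$$
\begin{aligned}
\zeta\sum_{n=1}^Td(y_n,S)&\le L_{Tm}+\lambda^{-1}\sqrt{TE_{Tm}}\\
&<\Big(\sqrt{\tfrac52\lambda M}+\sqrt{2/\lambda}\Big)\sqrt T\,D
\le\zeta\sqrt{\tfrac92KT}\,D\le\tfrac12\zeta TD.
\end{aligned}
$$
This proves the claim.

Now take $D_0\in(d(x_0,S),\delta/7]$ and put $D_j:=2^{-j}D_0$. Repeated use of the claim gives integers $0=n_0<n_1<\cdots$ such that $n_j\le jT$, $d(y_{n_j},S)<D_j$, and
$$
\|x_k-y_{n_j}\|\le3D_j\qquad(n_jm\le k\le n_{j+1}m).
$$
The claim is applicable at each stage because
$$
\|y_{n_j}-\bar x\|+4D_j\le\delta/7+6(D_0-D_j)+4D_j\le\delta.
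$$
All iterates from $y_{n_j}$ onward lie in $B_{6D_j}(y_{n_j})$. Hence the sequence converges to some $\tilde x\in S$, and $\|x_k-\tilde x\|\le12D_j$ for $k\ge n_jm$. Taking $j=\lfloor n/(20K)\rfloor$ and letting $D_0\downarrow d(x_0,S)$ gives (6). $\square$

Define the *local rate per cycle* $\rho_\lambda[\boldsymbol\Omega](\bar x)$ as the infimum of all $\rho>0$ with the following property: every sequence in Definition 3 that starts close enough to $\bar x$ converges to some $\tilde x\in S$, and $\|y_n-\tilde x\|=O(\rho^n)$.

**Corollary 1.** *Suppose $\boldsymbol\Omega$ is uniformly regular at $\bar x$ and its sets are super-regular there. Then, for every $m$,*
$$
\rho_1[\boldsymbol\Omega](\bar x)\le2^{-\hat\eta^2\hat\zeta^2/40}\le2^{-\hat\eta^4/40},\qquad
\rho_{\hat\eta}[\boldsymbol\Omega](\bar x)\le2^{-\hat\eta\hat\zeta^2/40}\le2^{-\hat\eta^3/40}.
$$

*Proof.* For positive $\eta<\hat\eta$ and $\zeta<\hat\zeta$, Theorem 2 applies with a sufficiently small $\delta$. Let $\eta\uparrow\hat\eta$ and $\zeta\uparrow\hat\zeta$, and use Proposition 1. $\square$

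We next show that these orders cannot be improved. Let $\rho^*(m,\eta,\lambda)$ be the supremum of $\rho_\lambda[\boldsymbol\Omega](\bar x)$ over all Hilbert spaces and all collections of $m$ closed sets that are super-regular at $\bar x$ and have $\hat\eta\ge\eta$.

**Theorem 3.** *Let $m\ge2$ and $\eta,\lambda\in(0,1]$. Set $M:=\min\{m,\eta^{-2}\}$ and $K:=(\lambda M+\lambda^{-1})/\eta^2$. Then*
$$
\frac1{30K}\le1-\rho^*(m,\eta,\lambda)\le\frac{7000}{K}.
$$
*The second inequality remains true if only linear subspaces of Euclidean spaces, visited in a fixed order, are admitted.*

*Proof.* Theorem 2 and Proposition 1 give $\rho^*\le2^{-1/(20K)}$. Since $K\ge2$ and $1-2^{-t}\ge2t/3$ on $[0,1/40]$, the first inequality follows.

For the second inequality we may use fewer than $m$ sets, since adding copies of $X$ changes neither $\hat\eta$ nor the sequence $(y_n)$. All sets below are subspaces and $\bar x=0$, so each trajectory can be scaled to start arbitrarily close to $\bar x$.

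*Case 1: $\lambda^2M\le100$.* Here $K\le101/(\lambda\eta^2)$, so it suffices to show that $1-\rho^*\le4\lambda\eta^2$. If $\eta^2>1/2$, a single hyperplane does this, as it has $\hat\eta=1$ and rate $1-\lambda$.

Otherwise, take two lines in $\mathbb R^2$ whose unit normals have inner product $c:=1-2\eta^2\ge0$. They satisfy (1), because
$$
a^2+b^2-2c|ab|\ge\eta^2(|a|+|b|)^2.
$$
The matrix of one cycle has determinant $(1-\lambda)^2$ and trace $2-2\lambda+\lambda^2c^2$. Its eigenvalues are therefore the squares of the roots $\mu_-\le0\le\mu_+$ of
$$
\mu^2-\lambda c\mu-(1-\lambda)=0.
$$
From $(1-\mu_+)(1-\mu_-)=2\lambda\eta^2$ we get $0<1-\mu_+^2\le4\lambda\eta^2$.

*Case 2: $\lambda^2M>100$.* Put $q:=\lfloor M/2\rfloor$ and $\theta:=q\eta^2$. Then
$$
M/3\le q\le m,\qquad \lambda q\ge32,\qquad \theta\le1/2.
$$
We use a Gram matrix with equal off-diagonal entries, as in [18]. On $\mathbb C^q$, consider the Hermitian form
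$$
h(\xi,\xi'):=\theta\sum_j\xi_j\overline{\xi'_j}+(1-\theta)\Big(\sum_j\xi_j\Big)\overline{\Big(\sum_j\xi'_j\Big)}. \tag{10}
$$
Its real part makes $\mathbb C^q$ a Euclidean space in which $\|e_i\|=1$. Let $\Omega_i:=\{\xi\mid h(\xi,e_i)=0\}$. The normal space to $\Omega_i$ is $\mathbb Ce_i$, and
$$
\|\xi\|^2\ge\theta\sum_j|\xi_j|^2\ge\frac\theta q\Big(\sum_j|\xi_j|\Big)^2. \tag{11}
$$
Hence $\hat\eta\ge\eta$. The step associated with $\Omega_i$ is $\xi\mapsto\xi-\lambda h(\xi,e_i)e_i$.

For complex $\sigma$ with $|\sigma|\le1/2$, define
$$
\mu(\sigma):=\exp(2\pi\mathrm i/q)\,(1-\sigma)^{1/q},\qquad
\Phi(\sigma):=\frac{\lambda\theta(\mu(\sigma)-1)}{\mu(\sigma)-1+\lambda(1-\theta)},
$$
using the principal root. We have $\mu(\sigma)\ne1$, since $\mu(\sigma)^q=1$ forces $\sigma=0$. The derivative of $(1-\sigma)^{1/q}$ has modulus at most $2/q$ on the disc, so
$$
|\mu(\sigma)-1|\le(2\pi+1)/q\le8/q\le\lambda/4.
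$$
The denominator of $\Phi$ thus has modulus at least $\lambda/4$, and $|\Phi(\sigma)|\le32\theta/q\le1/2$. By Brouwer's theorem, $\Phi$ has a fixed point $\sigma$, and $0<|\sigma|\le32\theta/q=32\eta^2$.

Write $\mu=\mu(\sigma)$. The fixed point equation is equivalent to
$$
\mu^q=1-\sigma=1-\lambda\big(\theta+(1-\theta)(1+\mu+\cdots+\mu^{q-1})\big). \tag{12}
$$
Start from $x_0=(1,\mu,\ldots,\mu^{q-1})$. We check inductively that step $i$ multiplies the $i$th coordinate by $\mu^q$. Before this step, that coordinate equals $\mu^{i-1}$ and the sum of all coordinates is $\mu^{i-1}(1+\cdots+\mu^{q-1})$, so the assertion follows from (12). Therefore
$$
y_n=(1-\sigma)^nx_0,\qquad s_i=|\sigma||\mu|^{i-1}\quad(1\le i\le q).
$$
Sum (5) with $z=0$ over the first cycle. The last term vanishes for subspaces, so (11) gives
$$
0<\big(1-|1-\sigma|^2\big)\|x_0\|^2=\frac{2-\lambda}{\lambda}|\sigma|^2\sum_{i=1}^q|\mu|^{2i-2}\le\frac{2|\sigma|^2}{\lambda\theta}\|x_0\|^2.
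$$
Since $K\le1.01\lambda M/\eta^2$ in this case, we conclude that
$$
1-\rho^*\le1-|1-\sigma|\le\frac{2048\,\eta^2}{\lambda q}\le\frac{6144\,\eta^2}{\lambda M}\le\frac{7000}K.\qquad\square
$$

Taking $m\ge\eta^{-2}$ in Theorem 3 gives the worst case over collections of all sizes.

**Corollary 2.** *Up to absolute constant factors,*
$$
1-\sup_m\rho^*(m,\eta,1)\asymp\eta^4,\qquad 1-\inf_{0<\lambda\le1}\sup_m\rho^*(m,\eta,\lambda)\asymp\eta^3.
$$
*The second order is attained at $\lambda=\eta$.*

A classical example shows that linear regularity cannot replace uniform regularity in these statements.

**Example 2.** For $m\ge3$, let $\Omega_i\subset\mathbb R^2$ be the line through $0$ at angle $i\pi/m$. Then $\hat\zeta\ge\cos(\pi/(2m))\ge\sqrt3/2$. For $x_0\in\Omega_m$ and $\lambda=1$, the rate per cycle in the natural order is $\cos^m(\pi/m)\ge1-\pi^2/(2m)$, which tends to $1$. $\triangle$

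**Remark 2.** Averaged projections admit no bound independent of $m$. For one hyperplane and $m-1$ copies of $X$, we have $\hat\eta=1$, while their rate is $1-1/m$. Compare [10, Corollary 3].

## 5 Collections of piecewise super-regular sets

In this section, $X$ is finite dimensional and $\lambda=1$. We replace super-regularity by a property that allows inward corners and branching.

**Definition 4.** A closed set $\Omega$ is *piecewise super-regular* at $\bar x\in\Omega$ if, for every $\gamma>0$, there is $\delta>0$ such that $\Omega\cap B_\delta(\bar x)$ is a finite union of sets $A$ with the following property: (3) holds for all $p,z\in A$ and $u\in N_\Omega(p)$.

A finite union of sets that are super-regular at $\bar x$ has this property, because a Fréchet normal to the union is normal to each member containing the base point.

For semialgebraic sets, we use a theorem of Kurdyka [11] (see also [12]). It states that every bounded subanalytic subset of $\mathbb R^d$ is a finite union of sets $A$ such that any $p,z\in A$ can be joined in $A$ by an arc of length at most $C_d\|p-z\|$, where $C_d$ depends only on $d$.

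**Proposition 2.** *A closed semialgebraic set $\Omega\subset\mathbb R^d$ is piecewise super-regular at each of its points.*

*Proof.* Partition $\Omega\cap B_1(\bar x)$ into finitely many semialgebraic $C^1$ manifolds $W$. The orthogonal projector $\Pi_x$ onto the tangent space $T_xW$ depends semialgebraically on $x$. So each $W$ splits into finitely many semialgebraic sets on which $\|\Pi_x-\Pi_{x'}\|\le\gamma/C_d$. Apply Kurdyka's theorem to these sets.

Let $p,z$ belong to one of the resulting pieces, and let $\phi$ be a joining arc as above, parametrized by length. For $u\in N_\Omega(p)$ we have $\Pi_pu=0$. Hence, for almost all $t$,
$$
\langle u,\phi'(t)\rangle=\langle(\Pi_{\phi(t)}-\Pi_p)u,\phi'(t)\rangle\le\gamma\|u\|/C_d.
$$
Integration gives (3). $\square$

The next lemma bounds the length of a trajectory in terms of its displacement. It holds for arbitrary closed sets.

**Lemma 2.** *Let $0\le c<\sqrt2-1$ and suppose (1) holds with $\eta^2=(1-c)/2$. Put*
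$$
\beta:=\eta^2-\frac c{1+c}=\frac{1-2c-c^2}{2(1+c)}>0.
$$
*If $x_0,\ldots,x_k\in B_{\delta/2}(\bar x)$, then $\beta L_k\le\|x_k-x_0\|+f(x_0)$.*

*Proof.* As in [10, Lemma 1], inequality (1) implies that $-\langle u,v\rangle\le c$ for unit normals $u,v$ to two different sets at points of $B_\delta(\bar x)$.

Consider a step $j\le k$ with $s_j>0$ and an index $i\ne i(j)$. Put $u:=(x_{j-1}-x_j)/s_j$ and
$$
\varphi(t):=d(x_{j-1}-tu,\Omega_i),\qquad0\le t\le s_j.
$$
This function is Lipschitz. Let $t\in(0,s_j)$ be a point of differentiability and $x:=x_{j-1}-tu$. If $\varphi(t)=0$, then $\varphi'(t)=0$. Otherwise, choose $p\in P_{\Omega_i}(x)$, which lies in $B_\delta(\bar x)$. We have $\varphi(t+\tau)\le\|x-\tau u-p\|$, with equality at $\tau=0$. Hence
$$
\varphi'(t)=-\Big\langle u,\frac{x-p}{\|x-p\|}\Big\rangle\le c.
$$

Thus a step onto another set increases the distance to $\Omega_i$ by at most $c$ times its length. A step onto $\Omega_i$ decreases this distance by exactly its length. If $a_i$ is the total length of the steps onto $\Omega_i$, then
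$$
0\le d(x_k,\Omega_i)\le f(x_0)-a_i+c(L_k-a_i).
$$
So $a_i\le(f(x_0)+cL_k)/(1+c)$ for every $i$. Since $\sum_i a_i=L_k$, Lemma 1 gives
$$
\beta L_k^2\le\|x_k-x_0\|^2+f(x_0)L_k.
$$
The assertion follows because $\|x_k-x_0\|\le L_k$. $\square$

**Theorem 4.** *Suppose the sets $\Omega_1,\ldots,\Omega_m$ are piecewise super-regular at $\bar x$ (for instance, semialgebraic) and*
$$
\hat c<\sqrt2-1.
$$
*Then every sequence of cyclic projections that starts close enough to $\bar x$ converges linearly to a point of $S$.*

*Proof.* Choose $c\in(\max\{\hat c,0\},\sqrt2-1)$, let $\beta$ be as in Lemma 2, and put $\gamma:=\beta/6$. Take $\delta$ for which Lemma 2 applies and all the sets have decompositions as in Definition 4. Let $A_1,\ldots,A_J$ be all the nonempty pieces, and set
$$
R:=(7/\gamma)^J,\qquad\varepsilon:=\frac{\delta}{2(1+7R)},\qquad C:=\frac{4R}\beta.
$$
We claim that
$$
\sum_{k=1}^\infty s_k\le Cf(x_0)\quad\text{whenever }x_0\in B_\varepsilon(\bar x). \tag{13}
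$$

We may assume that $f(x_0)>0$. The $J+1$ intervals $(\gamma r,7r]$ with $r=(7/\gamma)^lf(x_0)$, $l=0,\ldots,J$, are pairwise disjoint. Fix one that contains none of the $J$ numbers $d(x_0,A_j)$. Then $f(x_0)\le r\le Rf(x_0)$. Since $f(x_0)\le\varepsilon$, we also have $B_{7r}(x_0)\subset B_{\delta/2}(\bar x)$.

Let $p\in\Omega_i$ satisfy $r<\|p-x_0\|\le7r$, and let $A$ be a piece of $\Omega_i$ containing $p$. Then $d(x_0,A)\le7r$, so the choice of $r$ forces $d(x_0,A)\le\gamma r$. For a unit vector $u\in N_{\Omega_i}(p)$ and any $z\in A$,
$$
\langle u,x_0-p\rangle\le\gamma\|z-p\|+\|x_0-z\|\le\gamma\|x_0-p\|+2\|x_0-z\|.
$$
Taking the infimum over $z$, we obtain
$$
\langle u,x_0-p\rangle\le3\gamma\|x_0-p\|=\tfrac\beta2\|x_0-p\|. \tag{14}
$$

Put $\Delta_k:=\|x_k-x_0\|$, and suppose that $k$ is the first index with $\Delta_k>3r$. Then $s_k\le\Delta_{k-1}+f(x_0)\le4r$, so $\Delta_k\le7r$. Let $l<k$ be the last index with $\Delta_l\le r$. For $l<j\le k$, convexity of the norm and (14) give
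$$
\Delta_j-\Delta_{j-1}\le\frac{\langle x_{j-1}-x_j,x_0-x_j\rangle}{\Delta_j}\le\frac\beta2s_j.
$$
By Lemma 2,
$$
\Delta_k\le r+\tfrac\beta2L_k\le r+\tfrac12(\Delta_k+r).
$$
This means $\Delta_k\le3r$, a contradiction. Hence $\Delta_k\le3r$ for all $k$, and Lemma 2 gives $L_k\le4r/\beta$. This proves (13).

Now let $\|x_0-\bar x\|\le\varepsilon/(1+C)$. By (13), all iterates stay in $B_\varepsilon(\bar x)$. Put $\Lambda_n:=\sum_{k>nm}s_k$. The cycle starting at $y_n$ visits every set, so $f(y_n)\le\Lambda_n-\Lambda_{n+1}$. Applying (13) from $y_n$ gives
$$
\Lambda_{n+1}\le(1-1/C)\Lambda_n.
$$
The sequence therefore converges linearly. Its limit lies in $S$ because $f(y_n)\to0$. $\square$

**Remark 3.** For $m\ge4$, the bound $\sqrt2-1$ exceeds the bound $1/(m-1)$ of [10, Theorem 3]. That theorem allows $m-1$ of the sets to be arbitrary, but it requires one super-regular set and restricts the step lengths. In Theorem 4 the threshold is independent of $m$, while the rate obtained depends on the number of pieces.

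For two sets, $\hat c<1$ is sufficient for local linear convergence [7]. For three sets it is not, even when they are algebraic.

**Example 3.** Equip $\mathbb C^3$ with the form (10), where $q=3$ and $\theta=3/8$, and let $X=\mathbb C^3\times\mathbb R$. Read the indices of $e_k$ and $\Omega_k$ modulo $3$. With $\omega:=\exp(\pi\mathrm i/3)$, put
$$
w_k:=\tfrac12\big(\omega^ke_k+\omega^{k-1}e_{k-1}+\omega^{k-2}e_{k-2}\big),\qquad
b_k:=h(w_k,e_k)=\tfrac12\omega^k\Big(1-\tfrac{5\sqrt3}8\,\mathrm i\Big).
$$
Then $w_k-w_{k-1}=\omega^ke_k$ and $b_{k+3}=-b_k$. Define three algebraic sets by
$$
\Omega_k:=\{(\xi,t)\mid h(\xi,e_k)=\pm b_kt^2\}.
$$
Each is a union of two smooth manifolds whose normal spaces tend to $\mathbb Ce_k\times\{0\}$ at the origin. By (11), $\hat\eta^2\ge1/8$ at $\bar x=0$, that is, $\hat c\le3/4$.

Consider a point $(t^2\xi,t)$ with $\xi$ near $w_{k-1}$ and $t>0$ small. Projecting it onto $\Omega_k$ amounts to minimizing
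$$
F_\pm(\tau):=|t^2h(\xi,e_k)\mp b_k\tau^2|^2+(\tau-t)^2
$$
over $\tau$ and the sign. Since $F_\pm(t)=O(t^4)$, the minimizers satisfy $\tau=t+O(t^2)$, and
$$
\min F_\pm=t^4|h(\xi,e_k)\mp b_k|^2+O(t^5).
$$
At $\xi=w_{k-1}$, the two moduli equal $1$ and $5\sqrt3/8>1$, respectively. So the upper sign is selected. The equation $F_+'(\tau)=0$ gives
$$
\tau-t=2t^3\operatorname{Re}\big[\overline{b_k}\,(h(\xi,e_k)-b_k)\big]+O(t^4).
$$
The coefficient of $t^3$ equals $-1$ at $\xi=w_{k-1}$. Consequently, for $\xi$ in a fixed neighbourhood of $w_{k-1}$ and all small $t>0$,
$$
t-2t^3\le\tau\le t-t^3/2. \tag{15}
$$

Let $Q_k$ be the orthogonal projector onto $\{\xi\mid h(\xi,e_k)=0\}$. The projection is $(\tau^2\xi^+,\tau)$, where $\xi^+=(t/\tau)^2Q_k\xi+b_ke_k$. Since $w_k=Q_kw_{k-1}+b_ke_k$, we get
$$
\xi^+-w_k=Q_k(\xi-w_{k-1})+O(t^2).
$$
All estimates are uniform in $k$ by periodicity. Moreover, $\|Q_3Q_2Q_1\|<1$, because the three ranges meet only at $0$.

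Start from $x_0=(t_0^2w_0,t_0)$ with $t_0>0$ small. By induction over the cycles, the iterates have the form $x_k=(t_k^2\xi^{(k)},t_k)$ with $\|\xi^{(k)}-w_k\|=O(t_0^2)$ uniformly in $k$. Thus (15) holds at every step. It follows that $x_k\to0$ and $\|x_k\|\asymp k^{-1/2}$, so the convergence is not linear. $\triangle$

The largest absolute constant that can replace $\sqrt2-1$ in Theorem 4 therefore lies in $[\sqrt2-1,\,3/4]$. We have not determined its value.
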